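# EXACTLY MINIMAX BYZANTINE ROBUST ALGORITHM FOR AN UNKNOWN BYZANTINE FRACTION UNDER UNIFORM GRADIENT HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For nonconvex federated learning with $\zeta$-uniform gradient heterogeneity, Murata et al. (2024) attained the error $O(\delta^2\zeta^2)$ without knowing the Byzantine fraction $\delta$. We show that for $\delta\le1/3$, not knowing $\delta$ affects neither the constant of this floor nor the order of the next term. With $n$ workers, a large number $T$ of stochastic gradients per worker, and confidence $1-q$, the minimax error is
$$r^2+\Theta\Big(\big(\sqrt{L\Delta}+r\sqrt{\log(1/q)}\big)\frac{\sigma}{\sqrt{nT}}\Big),\qquad r=\frac{\delta\zeta}{1-2\delta},$$
provided that $r^2\le L\Delta$. One polynomial-time algorithm attains this for all $\delta\le1/3$ simultaneously. Its stochastic term improves on that of Murata et al. by a factor of order $\sqrt{1+\delta^2n}$, and it recovers their finite-time bound for every $\delta<1/2$ under weaker assumptions. We also prove that exact adaptation to $\delta$ breaks down beyond $1/3$.

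## 1 Introduction

A server that trains a model with many workers must allow for Byzantine workers, whose messages are arbitrary. When the honest workers hold different data, an attacker can pose as an unusual honest worker. The squared gradient norm then has a floor that no amount of training removes (Karimireddy et al., 2022).

Murata et al. (2024) studied the case where every honest gradient is within $\zeta$ of the honest mean. Their algorithm, Momentum Screening (MS), does not use $\delta$. With smoothness $L$, initial gap $\Delta$, noise level $\sigma$ and step size $\eta=O(1/L)$, their main theorem bounds the error by
$$O\Big(\frac{\Delta}{\eta T}+\delta^2\zeta^2\Big)+\widetilde O\Big(\Big(\frac1{\eta LT}+\eta L\Big)\Big(\delta^2+\frac1n\Big)\sigma^2\Big).\tag{1}$$
They also showed that the order $\delta^2\zeta^2$ is optimal.

Since the floor is permanent, its constant matters. Moreover, for fixed $\delta$ the stochastic part of (1) stops improving as $n$ grows. We therefore ask whether an algorithm that is not given $\delta$ can reach the same floor as the best algorithm that is, and equally fast.

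**Main Contributions.** We answer this question with an algorithm called Pair Screening with Rank Clipping (PSRC).

- (Exact adaptivity) Without using $\delta$, PSRC attains the minimax floor $(\delta\zeta/(1-2\delta))^2$, with leading constant one, for every $\delta\le1/3$ and in every dimension.
- (Optimal approach to the floor) For large $T$, its excess error matches a lower bound up to a universal constant. The lower bound also covers algorithms that know $\delta$.
- (No loss at finite horizons) PSRC satisfies (1) for all $\delta<1/2$, without bounded gradients or smoothness of the individual objectives.
- (Sharp range) Exact adaptivity cannot be extended past $\delta=1/3$ (Theorem 3).

**Related Work.** The closest work is Murata et al. (2024). Dorfman et al. (2024) also adapt to $\delta$, up to constants. For a single aggregation step, Peng et al. (2024) showed that an error of $\min\{\delta/(1-2\delta),1\}$ times the largest honest deviation is unavoidable, so the constant in our lower bound is theirs. When $\delta$ is given, the analysis of minimum diameter averaging by Farhadkhani et al. (2022) yields the error $4\delta\zeta/(1-\delta)$. Bareilles et al. (2026) study optimal constants for a variance-based criterion.

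Under mean heterogeneity, Karimireddy et al. (2022), Allouah et al. (2023) and Shi et al. (2025) obtain a floor of order $\delta\zeta_{\rm mean}^2$ and a stochastic term of order $\sigma\sqrt{L\Delta(\delta+1/n)/T}$. The lower bounds of Shi et al. (2025) and Ruan et al. (2026) allow the aggregator to be chosen adversarially from a class, so they do not constrain our method.

Several of our tools are borrowed. The inner iteration is centered clipping (Karimireddy et al., 2021), which computes a Huber (1964) estimator. Allouah et al. (2025) and Gaucher et al. (2026) choose clipping radii from the data when the Byzantine count is given. Selecting the smallest plausible corruption level is in the spirit of Lepski (1991) and Jain et al. (2022). Discarding both parties to a conflict is the player elimination idea of Hirt et al. (2000). Our contributions are the rank rule (2), its exact analysis under noise (Proposition 2), and the resulting theorems.

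Lemma 3, an attack-free lower bound, adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023) to bounded noise. We recall that a 2026 preprint of J. Jin proves such a bound. We claim no priority for that lemma or its construction, and we include a proof.

## 2 Notation and Problem Settings

**Notation.** The norm is Euclidean, $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ denote minimum and maximum. The symbols $O$ and $\Theta$ hide universal constants, and $\widetilde O$ also hides logarithms.

**Problem Settings.** Of the $n$ workers, $b=\delta n<n/2$ are Byzantine and the others form the set $\mathcal G$. The objective is $f=|\mathcal G|^{-1}\sum_{i\in\mathcal G}f_i$, with differentiable $f_i$. Byzantine workers may collude and see everything generated so far, including the current honest messages. They do not see samples that have not yet been drawn.

An algorithm accesses $f_i$ only through at most $T$ adaptive calls to the stochastic gradient oracle of worker $i$. It returns a finite list of points. As in (1), its error $\mathrm{Err}$ is the average of $\|\nabla f\|^2$ over that list. We put
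$$r_k=\frac{k\zeta}{n-2k}\quad(k<n/2),\qquad r_k=\infty\quad(k\ge n/2),\qquad r=r_b\wedge3\zeta .$$
Thus $r=\delta\zeta/(1-2\delta)$ for $\delta\le3/7$, and $r\le7\delta\zeta$ always.

### 2.1 Assumptions

The positive constants $L,\Delta,\sigma,\zeta$ are known.

**Assumption 1.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *$f(x^0)-\inf f\le\Delta$.*

**Assumption 3.** *Each oracle call uses fresh independent randomness. A call by $i\in\mathcal G$ at $x$ returns $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb P(\|g-\nabla f_i(x)\|\ge y)\le2e^{-y^2/(2\sigma^2)}$ for all $y\geq 0$.*

**Assumption 4.** *$\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $x$ and all $i\in\mathcal G$.*

**Definition 1.** *Let $\mathcal C(\zeta)$ be the class of instances, in any dimension, satisfying Assumptions 1–4. Fix $q\in(0,1)$. Let $\mathcal E_b(\mathcal A,T)$ be the smallest $\epsilon$ such that algorithm $\mathcal A$ has $\mathbb P(\mathrm{Err}\le\epsilon)\ge1-q$ for every instance and every attack by $b$ workers. The floor of $\mathcal A$ is $F_b(\mathcal A)=\limsup_{T\to\infty}\mathcal E_b(\mathcal A,T)$. The infima over all algorithms, including those that know $b$, are denoted $\mathcal E_b^*(T)$ and $F_b^*$.*

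These assumptions are weaker than those defining the class $\mathcal C_{\rm UH}(\zeta)$ of Murata et al. (2024).

## 3 Approach and Proposed Algorithm

**Review of Momentum Screening.** MS keeps a vector if at least half of all vectors lie within a given radius of it, and averages the vectors it keeps. Keeping every honest vector requires, in general, a radius of about $2\zeta$. If the honest vectors happen to coincide, attackers at that distance shift the average by about $2\delta\zeta$. For small $\delta$, the squared error is then four times the optimum.

**Our Approach: Pair Screening with Rank Clipping.** To motivate the radii, consider centered clipping with radius $\tau$ and error $E$. If no honest vector is clipped, then $(n-b)E\le b\tau$. No honest vector is clipped if $\tau\ge\zeta+E$. These conditions meet at $E=r_b$ and $\tau=\zeta+r_b$. Three difficulties remain.

First, $b$ is unknown. We permit $k$ vectors to be clipped only if the radius is at least about $\zeta+r_k$.

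Second, the vectors carry noise of some size $s$. Enlarging the radius by $s$ would add order $\delta^2\zeta s$ to the squared error. We shrink the radius instead. This may clip a few honest vectors, which is harmful only if attackers also pull at full strength from the opposite side. Two such vectors are more than $2\zeta$ apart, so we discard distant pairs beforehand.

Third, weights computed from noisy vectors are correlated with the noise. We therefore apply them to a second, fresh minibatch.

**Concrete Procedures.** Given a batch size $1\le B\le T/2$, set
$$K=\Big\lfloor\frac T{2B}\Big\rfloor,\qquad s=4\sigma\sqrt{\frac{\log(6nT/q)}B},\qquad \tau_k=\zeta-5s+(r_k\vee60s).$$
Suppose that $j$ pairs have been discarded and the vectors $\{g_i\}_{i\in R}$ survive. For a center $v$, let $d_1(v)\ge\dots\ge d_{|R|}(v)$ be their distances to $v$, and let $d_0(v)=\infty$. Define
$$\tau(v)=\max_{0\le k\le|R|}\big(d_k(v)\wedge\tau_{j+k}\big),\qquad w_i(v)=1\wedge\frac{\tau(v)}{\|g_i-v\|},\tag{2}$$
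$$\Gamma(v)=v+\frac1{|R|}\sum_{i\in R}w_i(v)(g_i-v).$$

**Algorithm 1: PSRC.** For $t=1,\dots,K$:

1. Each honest worker sends the average $g_i$ of $B$ stochastic gradients at $x^{t-1}$.
2. The server obtains $R$ and $\{w_i\}_{i\in R}$ from Algorithm 2 and sets $W=\sum_{i\in R}w_i$.
3. Each honest worker then draws $B$ new stochastic gradients at $x^{t-1}$ and sends their average.
4. The server projects the second message of worker $i$ onto the ball of radius $2s$ around $g_i$, obtaining $z_i$.
5. It sets $m^t=W^{-1}\sum_{i\in R}w_iz_i$ (zero if $R=\emptyset$) and $x^t=x^{t-1}-m^t/(2L)$.

Return $x^0,\dots,x^{K-1}$.

**Algorithm 2: Weights.**

1. Start from $R=[n]$ and $j=0$. While two members of $R$ satisfy $\|g_i-g_{i'}\|>2\zeta+2s$, remove both and increase $j$ by one. Stop if $R=\emptyset$.
2. Start from the mean $v$ of the survivors. While $\|\Gamma(v)-v\|>s/2$, replace $v$ by $\Gamma(v)$.
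3. Return $R$ and $w_i=w_i(v)$.

## 4 Convergence Analysis

The proofs for this section are in Section A.

**Overview of Analysis.** Lemma 1 passes the aggregation error into the final bound with coefficient one. Proposition 1 shows that Algorithm 2 stops quickly. Proposition 2 is the main step: weights computed from noisy vectors give error at most $r_b$ on the noiseless honest gradients, with no additive loss once $s$ is small. The remaining noise is an unbiased average over order $n$ workers.

**Lemma 1 (Descent Lemma).** *Write $\nabla_t=\nabla f(x^{t-1})$. For every vector $N$,*
$$\|\nabla_t\|^2\le4L\big(f(x^{t-1})-f(x^t)\big)+\|m^t-N-\nabla_t\|^2-2\langle\nabla_t,N\rangle+\|N\|^2 .$$

**Proposition 1 (Termination).** *If $R\ne\emptyset$, step 2 of Algorithm 2 ends after $O(\log(2+\zeta/s))$ passes. At termination,*
$$W\ge\tfrac58|R|,\qquad\Big\|W^{-1}\sum_{i\in R}w_ig_i-v\Big\|\le s .$$
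*If exactly $c\ge1$ survivors have $w_i<1$, then $\tau(v)\ge\tau_{j+c}$, $j+c<3n/8$ and $s<\zeta/53$.*

**Proposition 2 (Aggregation Error Bound).** *Let $\{p_i\}_{i\in\mathcal G}$ have mean $\mu$, with $\|p_i-\mu\|\le\zeta$ and $\|p_i-g_i\|\le s$. For $i\notin\mathcal G$, let $p_i$ be any point within $2s$ of $g_i$. Then $|R|\ge n-2b$, and $E=\|W^{-1}\sum_{i\in R}w_ip_i-\mu\|$ satisfies:*

*(a) $E\le r_b(1+60s/\zeta)$ and $E\le3\zeta+6s$;*

*(b) $E\le r_b+100s^2/\zeta$ if $10s\le\delta^2\zeta$;*

*(c) $E\le r_b$ if $10s\le(\delta^2\wedge n^{-1})\zeta$.*

**Theorem 1.** *Let Assumptions 1–4 hold, let $\delta<1/2$ and $1\le B\le T/2$, and put $\lambda=\log(3/q)$. With probability at least $1-q$, Algorithm 1 satisfies*
$$\frac1K\sum_{t=1}^K\|\nabla f(x^{t-1})\|^2\le r^2+O\Big(\frac{L\Delta B}T+\frac{\sigma^2}{nB}+r\sigma\sqrt{\frac\lambda{nT}}+\frac{\sigma^2\lambda}{nT}+\Xi\Big),$$
*where $\Xi\ge0$ obeys all of the following:*

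*(i) $\Xi=O(\delta^2s(\zeta+s))$;*

*(ii) $\Xi=O(s^2)$ if $\delta\le3/7$;*

*(iii) $\Xi=0$ if $\delta\le3/7$ and $10s\le(\delta^2\wedge n^{-1})\zeta$.*

**Corollary 1.** *Let $B_0=1600n^4\sigma^2\zeta^{-2}\log(6nT/q)$ and $B=\lceil\sigma\sqrt{T/(nL\Delta)}\vee B_0\rceil$, and suppose $B\le T/2$. For every $\delta\le3/7$, with probability at least $1-q$,*
$$\mathrm{Err}\le\Big(\frac{\delta\zeta}{1-2\delta}\Big)^2+O\Big(\big(\sqrt{L\Delta}+r\sqrt\lambda\big)\frac\sigma{\sqrt{nT}}\Big)+O\Big(\frac{L\Delta(1+B_0)+\sigma^2\lambda/n}T\Big).$$

**Remark 1 (Comparison with MS).** Taking $B=\lceil1/(\eta L)\rceil$ and using (i) gives (1) for all $\delta<1/2$. If this $B$ exceeds $T/2$, then $x^0$ already satisfies (1), because $\|\nabla f(x^0)\|^2\le2L\Delta$. For every $\eta$, the vanishing part of (1) is at least of order $\sigma\sqrt{L\Delta(\delta^2+1/n)/T}$. Corollary 1 removes the $\delta^2$ and has no logarithm of $T$ in its $T^{-1/2}$ term.

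**Remark 2 (Adaptivity and cost).** No parameter depends on $\delta$. Screening takes $O(n^2d)$ operations in dimension $d$, and each clipping pass takes $O(nd+n\log n)$. By (ii), the leading constant one does not require $B\ge B_0$: for $\delta\le 3/7$ it holds at every batch size, with $\Xi=\widetilde O(\sigma^2/B)$.

## 5 Lower Bounds for $\mathcal C(\zeta)$

The first result shows that knowing $\delta$ cannot improve the first two terms of Corollary 1. Its condition $r^2\le L\Delta$ is mild, since $x^0$ has error at most $2L\Delta$. The proofs are in Section B.

**Theorem 2.** *Let $\delta\le1/3$, $q\le1/8$ and $r^2\le L\Delta$. There is a universal $c_0>0$ such that, for all sufficiently large $T$,*
$$\mathcal E_b^*(T)\ge r^2+c_0\big(\sqrt{L\Delta}+r\sqrt{\log(1/q)}\big)\frac\sigma{\sqrt{nT}} .$$
*Consequently $F_b^*=r^2$, and the excess error of PSRC is optimal up to a universal constant for large $T$.*

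The second result shows that the restriction $\delta\le1/3$ comes from the problem itself.

**Theorem 3.** *Let $1/3<\delta<1/2$ with $n-b$ even, and put $b'=(n-b)/2<n/3$. Let $q\le1/8$ and $\zeta^2\le L\Delta$. Every algorithm $\mathcal A$ that is not given the Byzantine count satisfies*
$$\sqrt{F_b(\mathcal A)}+\sqrt{F_{b'}(\mathcal A)}\ \ge\ 2\zeta\ >\ \Big(3\delta+\frac{1-\delta}{2\delta}\Big)\zeta\ \ge\ \sqrt{F_b^*}+\sqrt{F_{b'}^*}.$$
*Hence $\mathcal A$ misses the minimax floor at $b$ or at $b'$.*

## 6 Limitations and Future Work

The two-term characterization is asymptotic in $T$. The lower-order term of Corollary 1 contains $n^4$, which we do not claim is necessary. The $\sqrt{L\Delta}$ part of Theorem 2 uses a general unbiased oracle in a dimension that grows with $T$. For $\delta>1/3$, the exact floor remains undetermined. Like MS, PSRC needs $\zeta$ and $\sigma$, and an overestimate of $\zeta$ enters the bound. We report no experiments.

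## 7 Conclusion

Under uniform gradient heterogeneity, one algorithm attains the exact minimax floor, and approaches it at the optimal asymptotic rate, for all Byzantine fractions up to one third. Beyond one third, adaptation still preserves the order of the floor but cannot preserve its constant.

## A Convergence Analysis

We use the following inequality of Pinelis and Sakhanenko (1986). For independent centered vectors $Z_k$ in a Hilbert space and $\theta\ge0$,
$$\mathbb E\cosh\Big(\theta\Big\|\sum_kZ_k\Big\|\Big)\le\prod_k\mathbb E\big[e^{\theta\|Z_k\|}-\theta\|Z_k\|\big].$$

**Lemma 2.** *Let $X_k$ be independent and centered, with the tail bound of Assumption 3. Let $N=\sum_ka_kX_k$ and $V\ge\sigma^2\sum_ka_k^2$. For all vectors $u$ and all $y\ge0$,*
$$\mathbb Ee^{\langle u,N\rangle}\le e^{4V\|u\|^2},\qquad\mathbb P(\|N\|\ge y)\le2e^{-y^2/(16V)},\qquad\mathbb Ee^{\|N\|^2/(32V)}\le3 .$$

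*Proof.* Let $Y=\|X_k\|/\sigma$. Integrating the tail and using $e^x-1\le2\sinh x$ for $x\ge 0$,
$$\mathbb E[e^{\theta Y}-\theta Y]\le1+4\theta\int_0^\infty\sinh(\theta y)e^{-y^2/2}dy\le1+4\theta^2e^{\theta^2/2}\le e^{4\theta^2}.$$
The first claim follows from $e^x-x\le e^{|x|}-|x|$, centering and independence. The cited inequality gives $\mathbb E\cosh(\theta\|N\|)\le e^{4\theta^2V}$, and Markov's inequality with $\theta=y/(8V)$ gives the second claim. Integrating the second claim gives the third. □

### A.1 Proof of Lemma 1

Put $a=m^t-N$. By smoothness,
$$4L\big(f(x^t)-f(x^{t-1})\big)\le-2\langle\nabla_t,m^t\rangle+\tfrac12\|m^t\|^2\le-2\langle\nabla_t,a+N\rangle+\|a\|^2+\|N\|^2 .$$
Now use $\|a\|^2-2\langle\nabla_t,a\rangle=\|a-\nabla_t\|^2-\|\nabla_t\|^2$. □

### A.2 Proof of Proposition 1

Let $H$ be the convex hull of the surviving vectors. Its diameter is at most $2\zeta+2s$, and $\Gamma$ maps $H$ into $H$.

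Suppose that exactly $c\ge1$ vectors are clipped at some $v\in H$. Then $d_c(v)>\tau(v)\ge d_c(v)\wedge\tau_{j+c}$, so
$$\tau_{j+c}\le\tau(v)<2\zeta+2s .$$
Hence $r_{j+c}\vee60s<\zeta+7s$. This gives $s<\zeta/53$, then $r_{j+c}<3\zeta/2$, and then $j+c<3n/8$. Since $|R|=n-2j$, at most $3|R|/8$ vectors are clipped at any point of $H$. In particular $W\ge5|R|/8$.

Next write $\Gamma(v)=|R|^{-1}\sum_{i\in R}(g_i+e_i(v))$, where
$$e_i(v)=\big(\|v-g_i\|-\tau(v)\big)_+\frac{v-g_i}{\|v-g_i\|},\qquad e_i(g_i)=0 .$$
Each $d_k$ with $k\ge1$ is 1-Lipschitz, and therefore so is $\tau(\cdot)$. Soft thresholding is 1-Lipschitz in its argument and in its threshold, so each $e_i$ is 2-Lipschitz.

Along a segment in $H$, the derivative of $e_i$ vanishes almost everywhere on the set where $e_i=0$. At each point, at most $3|R|/8$ of the $e_i$ are nonzero. Integrating along the segment shows that $\Gamma$ is $3/4$-Lipschitz on $H$.

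After $k$ passes, therefore, $\|\Gamma(v)-v\|\le(3/4)^k(2\zeta+2s)$. At termination,
$$\Big\|W^{-1}\sum_{i\in R} w_ig_i-v\Big\|=\frac{|R|}W\|\Gamma(v)-v\|\le s.\qquad\square$$

### A.3 Proof of Proposition 2

Rescale so that $\zeta=1$, and put $\varepsilon=10s$ and $\kappa=b/(n-2b)$.

**Effect of screening.** Two honest vectors $g_i$ are at most $2+2s$ apart, so every discarded pair contains a Byzantine worker. Thus
$$j\le b,\qquad|\mathcal G\setminus R|\le j,\qquad|R\setminus\mathcal G|\le b-j .$$
In particular $|R|\ge n-2b$, and $\mathcal G'=\mathcal G\cap R$ is nonempty.

Let $\bar p=W^{-1}\sum_{i\in R}w_ip_i$ and $y_i=p_i-\bar p$, so that $\sum_{i\in R}w_iy_i=0$. The convex hull $H'$ of $\{y_i\}_{i\in R}$ contains $0$ and has diameter at most $2+6s$. Taking any $i\in\mathcal G'$ gives $E\le\|y_i\|+1\le3+6s$.

By Proposition 1, $\|\bar p-v\|\le3s$, so $\|y_i-(g_i-v)\|\le5s$. Put $\tau=\tau(v)+5s$. For $i\in R$ we obtain
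$$w_i\|y_i\|\le\tau,\qquad\text{and}\qquad w_i\|y_i\|\ge\tau-\varepsilon\ \text{ if }\ \|g_i-v\|\ge\tau(v).\tag{3}$$
The term $k=0$ in (2) shows that $\tau\ge1+6\varepsilon$.

**Balance inequality.** We may assume $E>\kappa$, since otherwise all remaining claims hold. Define
$$u=\frac{\mu-\bar p}E,\qquad M=\max_{i\in\mathcal G'}\|y_i\|,\qquad\phi=\max_{i\in R}\langle-w_iy_i,u\rangle,\qquad\Lambda=\sum_{i\in\mathcal G'}(1-w_i)\|y_i\| .$$
The vectors $\{y_i\}_{i\in\mathcal G}$ have mean $Eu$ and lie within distance 1 of it. Hence $M\le1+E$. Also $0\le\phi\le\tau$. Using $\sum_{i\in R}w_iy_i=0$ for the second inequality,
$$(n-b)E-j(1+E)\le\sum_{i\in\mathcal G'}\langle y_i,u\rangle\le\Lambda+(b-j)\phi .$$
Subtracting $(b-j)(1+E)$ from both ends yields
$$(n-2b)(E-\kappa)\le\Lambda+(b-j)(\phi-1-E).\tag{4}$$

**Case 1: $M<\tau-\varepsilon$.** By (3), every survivor at distance at least $\tau(v)$ from $v$ is Byzantine. So $\Lambda=0$.

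Let $k$ attain the maximum in (2). At least $k$ survivors are at distance at least $\tau(v)$, so $k\le b-j$ and $\tau(v)\le\tau_{j+k}\le\tau_b$. Hence $\phi\le1+(\kappa\vee6\varepsilon)$, and (4) gives
$$0<(n-2b)(E-\kappa)\le(b-j)\big((\kappa\vee6\varepsilon)-E\big).$$
This forces $6\varepsilon>\kappa$ and $E-\kappa\le6\kappa\varepsilon$, which proves (a) in this case. Since $6\delta^2\le\delta/(1-2\delta)=\kappa$, the case cannot occur under the hypothesis of (b) or (c).

**Case 2: $M\ge\tau-\varepsilon$.** Let $c$ be the number of clipped survivors and $\ell=j+c$. Define the nonnegative numbers
$$\theta=M-\tau+\varepsilon,\qquad\alpha=1+E-M,\qquad\beta=\tau-\phi .$$
By (3), $\Lambda\le c\theta$. Writing $c=(\ell-b)+(b-j)$ in (4) gives
$$(n-2b)(E-\kappa)\le(\ell-b)\theta+(b-j)(\varepsilon-\alpha-\beta).\tag{5}$$

We now show that screening prevents $\alpha$ and $\beta$ from both being small. Let $y$ be an honest vector attaining $M$. From $\|y-Eu\|\le1$ and $M^2\ge(1+E)^2-2\alpha(1+E)$,
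$$\langle y,u\rangle\ge\frac{M^2+E^2-1}{2E}\ge(1+E)\Big(1-\frac\alpha E\Big).$$
The vector $w_iy_i$ attaining $\phi$ belongs to $H'$, so $\langle y,u\rangle+\phi\le2+\varepsilon$. Also $\phi=\tau-\beta\ge1+\varepsilon-\beta$. Together these give $E\le\alpha(1+E)/E+\beta$, and hence
$$\alpha+\beta\ge\frac{E^2}{1+E}\ge\frac{\kappa^2}{1+\kappa}\ge\delta^2 .$$
The last term of (5) is therefore at most $b(\varepsilon-\delta^2)_+$.

If $\ell\le b$, then (5) gives $E-\kappa\le\kappa(\varepsilon-\delta^2)_+$, and (a)–(c) follow.

If $\ell>b$, then $c\ge1$. Proposition 1 gives $\ell<3n/8$, $\varepsilon<1/5$ and
$$\tau\ge1+\frac\ell{n-2\ell}\ge1+\kappa+\frac{\ell-b}n .$$
So $\theta\le E-\kappa+\varepsilon-(\ell-b)/n$, and (5) becomes
$$(n-b-\ell)(E-\kappa)\le(\ell-b)\Big(\varepsilon-\frac{\ell-b}n\Big)+b(\varepsilon-\delta^2)_+ .$$
The first term on the right is at most $n\varepsilon^2/4$. It is nonpositive if $\varepsilon\le1/n$, because $\ell-b\ge1$. As $n-b-\ell>n/4$,
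$$E-\kappa\le\varepsilon^2\,\mathbf 1\{\varepsilon>1/n\}+4\delta(\varepsilon-\delta^2)_+ .\tag{6}$$
This proves (b) and (c).

Finally, $1+E\ge M\ge\tau-\varepsilon\ge1+5\varepsilon$, while (6) and $\delta<3/8$ give $E\le\kappa+2\varepsilon$. So $\varepsilon\le\kappa$, and (6) gives $E-\kappa\le5\kappa\varepsilon$. This proves (a). □

### A.4 Proofs of Theorem 1 and Corollary 1

At most $nT$ honest minibatches are drawn. By Lemma 2 and a union bound, with probability at least $1-q/3$ each is within $s$ of the corresponding true local gradient. Call this event $\Omega$.

**Decomposition.** Let $\xi_i^t$ be the noise in the second minibatch of honest worker $i$ at iteration $t$. If $\delta\le3/7$ and $W\ge n/12$, put
$$N_t=W^{-1}\sum_{i\in\mathcal G\cap R}w_i\xi_i^t .$$
Otherwise put $N_t=0$. The weights are fixed before these samples are drawn, and $\sum_iw_i^2/W^2\le1/W$. Conditionally on everything up to step 2 of iteration $t$, Lemma 2 therefore applies to $N_t$ with $V=12\sigma^2/(nB)$. We do not condition on $\Omega$ here.

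On $\Omega$, the projection changes no honest message. Apply Proposition 2 with $p_i=\nabla f_i(x^{t-1})$ for honest workers and $p_i=z_i$ for the others. The proposition is deterministic, so the Byzantine $z_i$ may depend on the fresh noise.

- If $\delta\le3/7$, then $W\ge\frac58(n-2b)\ge n/12$, and so $m^t-N_t=W^{-1}\sum_{i\in R}w_ip_i$. Let $\rho$ be the smallest applicable bound among $r_b(1+60s/\zeta)$, (b) and (c).
- If $\delta>3/7$, then $m^t$ is within $s$ of $W^{-1}\sum_{i\in R}w_ip_i$. Let $\rho=3\zeta+7s$.

In both cases $\rho$ is deterministic, and $\|m^t-N_t-\nabla_t\|\le\rho$ on $\Omega$.

Set $\Xi=\rho^2-r^2$. Claims (i) and (iii) follow from the choice of $\rho$ and from $r\le7\delta\zeta$. Claim (ii) follows from (i) if $10s>\delta^2\zeta$, and from (b) otherwise.

**Summation.** Let $S=\sum_t\|\nabla_t\|^2$ and $U=16V\lambda$, and fix $\gamma\in(0,1)$. By Lemma 2 and iterated conditioning, both
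$$3^{-K}\exp\Big(\sum_t\frac{\|N_t\|^2}{32V}\Big)\qquad\text{and}\qquad\exp\Big(\frac\gamma{16V}\Big(-2\sum_t\langle\nabla_t,N_t\rangle-\gamma S\Big)\Big)$$
have expectation at most one. So with probability at least $1-2q/3$,
$$\sum_t\|N_t\|^2\le32V(2K+\lambda),\qquad-2\sum_t\langle\nabla_t,N_t\rangle\le\gamma S+U/\gamma .$$

Put $A=K\rho^2+4L\Delta+32V(2K+\lambda)$. Summing Lemma 1 gives $(1-\gamma)S\le A+U/\gamma$ with probability at least $1-q$. The deterministic choice $\gamma=\sqrt U/(\sqrt U+\sqrt{A+U})$ yields
$$S\le\big(\sqrt{A+U}+\sqrt U\big)^2\le A+2\sqrt{AU}+4U\le Kr^2+2r\sqrt{KU}+2(A-Kr^2)+5U .$$
Dividing by $K\ge T/(4B)$ proves the theorem.

For the corollary, $B\ge B_0$ gives $10s\le\zeta/n^2$. Then $\Xi=0$, by (iii) if $b\ge1$ and by (i) if $b=0$. Substituting $B$ finishes the proof. □

## B Lower Bounds for $\mathcal C(\zeta)$

We take $x^0=0$ throughout.

**Lemma 3.** *There is a universal $c_1>0$ with the following property for all sufficiently large $N$. For every randomized algorithm making at most $N$ oracle calls, there are an $L$-smooth $\Phi$ with $\Phi(0)-\inf\Phi\le\Delta/2$ and an unbiased gradient oracle with noise norm at most $\sigma$ such that, with probability at least $1/2$, the average of $\|\nabla\Phi\|^2$ over the output list is at least $c_1\sigma\sqrt{L\Delta/N}$.*

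Such an oracle satisfies Assumption 3, since $2e^{-1/2}>1$.

*Proof.* **The function.** Take integers $J,k\ge1$ and $m=256k$. Let $u_1,\dots,u_J$ be independent and uniform in $\{\pm m^{-1/2}\}^m$. For $z=(z_1,\dots,z_J)\in(\mathbb R^m)^J$, put
$$\omega_j=\sqrt{1+\|z_j\|^2},\qquad\pi_j=z_j/\omega_j,\qquad\chi_j=\langle u_j,\pi_j\rangle\in(-1,1),\qquad\chi_0=1 .$$
Fix a smooth nondecreasing $\psi$ equal to 0 on $(-\infty,1/8]$ and to 1 on $[1/4,\infty)$. Define
$$h_p(z)=\tfrac12\|z\|^2-\sum_{j=1}^p\psi(\chi_{j-1})(1+\chi_j),\qquad h=h_J .$$
Then $h(0)-\inf h\le2J$. The gradient and Hessian of each $\chi_j$ are bounded in norm by universal constants, and each summand involves only two adjacent blocks. So $h$ is $\ell_0$-smooth for a universal $\ell_0$.

Suppose $\chi_J<1/4$, and let $j$ be the first index with $\chi_j<1/4$. Dropping the subscript, the $j$th block of $\nabla h$ is $\omega\pi-a(u-\chi\pi)/\omega$ for some $a\ge1$. Its inner product with $\pi-u$ equals
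$$\omega(1-\chi)-\frac1\omega+\frac a\omega\Big(1-\chi^2-\frac\chi{\omega^2}\Big).$$
The last bracket is nonnegative, so this is at least $\omega(1-\chi)-\chi^2/\omega-\chi/\omega^3$. That quantity is at least $7/16$ for $0\le\chi<1/4$ and at least 1 for $\chi<0$. Since $\|\pi-u\|\le2$,
$$\chi_J<1/4\quad\Longrightarrow\quad\|\nabla h(z)\|\ge1/5 .\tag{7}$$

**The oracle.** Let $p\in[J]$ be the smallest index such that $\chi_i\le1/8$ for all $i\ge p$. If there is none, return $\nabla h(z)$.

Otherwise $\nabla h(z)=\nabla h_p(z)$. This vector is affine in $u_p$, with coefficients determined by $z,u_1,\dots,u_{p-1}$. Its linear part has norm at most $\ell_1=1+\|\psi'\|_\infty$. Return it with $u_p$ replaced by $m\,u_{p,l}e_l$, where the position $l$ is uniform in $[m]$. The answer is unbiased, and its noise has norm at most $\ell_1\sqrt m$.

**Hardness.** Divide $kJ$ calls into $J$ phases of $k$ calls each. Consider a modified oracle which, in phase $p$, answers as though $\chi_i\le1/8$ for all $i\ge p$. Fix the algorithm's random seed and all the positions $l$.

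In the modified run, each query of phase $p$ depends only on $u_1,\dots,u_{p-1}$ and at most $k$ fixed entries of $u_p$. For $i\ge p$, the exposed entries contribute at most $\sqrt{k/m}=1/16$ to $\chi_i$. By Hoeffding's inequality, the other entries contribute more than $1/16$ with probability at most $e^{-m/512}=e^{-k/2}$. The same holds for $\chi_J$ at a uniformly chosen point of the output list.

Except with probability $\nu=(kJ+1)Je^{-k/2}$, the modified run thus agrees with the true run and the chosen output point has $\chi_J\le1/8$. By (7) and Markov's inequality, for some fixed $u_1,\dots,u_J$ the list average of $\|\nabla h\|^2$ is at least $1/50$ with probability at least $1-2\nu$.

**Scaling.** Set
$$\epsilon^4=\frac{L\Delta\sigma^2}{4096\,\ell_0\ell_1^2N},\quad J=\Big\lfloor\frac{L\Delta}{4\ell_0\epsilon^2}\Big\rfloor,\quad k=\Big\lfloor\frac{\sigma^2}{256\,\ell_1^2\epsilon^2}\Big\rfloor,\quad\Phi(z)=\frac{\ell_0\epsilon^2}L\,h\Big(\frac{Lz}{\ell_0\epsilon}\Big).$$
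Gradients and noise are multiplied by $\epsilon$, so the smoothness, gap and noise requirements hold. Both $J$ and $k$ grow like $\sqrt N$. For large $N$ we have $kJ\ge N$ and $\nu\le1/4$, so the list average is at least $\epsilon^2/50$ with probability at least $1/2$. □

**Two indistinguishable worlds.** We use the standard argument of Karimireddy et al. (2022), allowing two different counts $b,b'<n/2$. Partition the workers into $P,Z,Q$ of sizes $b'$, $n_0=n-b-b'$ and $b$. Put
$$\rho_1=\zeta(1\wedge b'/n_0),\qquad\rho_2=\zeta(1\wedge b/n_0).$$
Let $a_i=-\rho_1(n_0+b')/b'$ on $P$, $a_i=0$ on $Z$, and $a_i=\rho_2(n_0+b)/b$ on $Q$. Every worker follows the protocol for
$$f_i(y,z)=\tfrac L2y^2+a_iy+\Phi(z),\qquad y\in\mathbb R .$$
The Byzantine set is $Q$ in world 1 and $P$ in world 2. The output has the same law in both worlds.

In world 1 the honest mean of the $a_i$ is $-\rho_1$. The deviations from it are $\rho_1$ on $Z$ and $\rho_1n_0/b'$ on $P$, both at most $\zeta$. World 2 is symmetric, so Assumption 4 holds in both. The squared gradient norms are
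$$(Ly-\rho_1)^2+\|\nabla\Phi(z)\|^2\qquad\text{and}\qquad(Ly+\rho_2)^2+\|\nabla\Phi(z)\|^2 .\tag{8}$$
The coordinate $y$ contributes $\rho_1^2/(2L)$ or $\rho_2^2/(2L)$ to the initial gap.

### B.1 Proof of Theorem 2

Take $b'=b\le n/3$, so that $\rho_1=\rho_2=r$.

**The $\sqrt{L\Delta}$ term.** Let the $y$-derivative be exact. The whole system is then an algorithm making at most $nT$ calls to an oracle for $\Phi$. Choose $\Phi$ by Lemma 3. Assumption 2 holds because $r^2\le L\Delta$.

The two expressions in (8) have average at least $r^2+\|\nabla\Phi(z)\|^2$. Hence in one of the worlds,
$$\mathrm{Err}\ge r^2+c_1\sigma\sqrt{L\Delta/(nT)}$$
with probability at least $1/4>q$.

**The confidence term.** Now take $\Phi=0$ and add $\mathcal N(0,\sigma^2)$ noise to the $y$-derivative. Let $\gamma^2=\sigma^2\log(1/q)/(8nT)$. Subtract $\gamma$ from every $a_i$ in world 1, and add $\gamma$ to every $a_i$ in world 2. The heterogeneity is unchanged, and the gap $(r+\gamma)^2/(2L)$ is at most $\Delta$ for large $T$.

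The Kullback–Leibler divergence between the two transcripts is at most $2nT\gamma^2/\sigma^2=\frac14\log(1/q)$. Let $\bar y$ be the mean of the output list. The Bretagnolle–Huber inequality, $\mathbb P_1(D)+\mathbb P_2(D^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $D$, gives
$$\mathbb P_1(\bar y\le0)+\mathbb P_2(\bar y>0)\ge\tfrac12q^{1/4}>2q .$$
On each of these events, Jensen's inequality gives $\mathrm{Err}\ge(r+\gamma)^2\ge r^2+2r\gamma$ in the corresponding world. One of the events has probability greater than $q$.

Taking the larger of the two bounds proves the inequality. The remaining assertions follow from Corollary 1, whose last term is $o(T^{-1/2})$. □

### B.2 Proof of Theorem 3

Here $n_0=b'<b$, so $\rho_1=\rho_2=\zeta$. Take $\Phi=0$ and exact gradients. By (8) and Minkowski's inequality, every output list satisfies $\sqrt{\mathrm{Err}_1}+\sqrt{\mathrm{Err}_2}\ge2\zeta$. With probability at least $1-2q>0$, the common output meets the guarantees of both worlds. So for every $T$,
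$$\sqrt{\mathcal E_b(\mathcal A,T)}+\sqrt{\mathcal E_{b'}(\mathcal A,T)}\ge2\zeta ,$$
which gives the first inequality.

The middle inequality is equivalent to $(2\delta-1)(3\delta-1)<0$.

For the last inequality, Corollary 1 gives $\sqrt{F_{b'}^*}\le r_{b'}=\zeta(1-\delta)/(2\delta)$. To bound $F_b^*$, replace $m^t$ in Algorithm 1 by the output of the screening rule of Murata et al. (2024), applied to the first minibatches with radius $2\zeta+2s$.

On the event $\Omega$ of Section A.4, all honest vectors are kept. Every kept vector has at least $n/2>b$ neighbors, hence an honest one, so it lies within $3\zeta+3s$ of $\nabla_t$. At most a fraction $\delta$ of the kept vectors are Byzantine. Therefore
$$\|m^t-\nabla_t\|\le s+3\delta(\zeta+s).$$
Sum Lemma 1 with $N=0$, take $B=\lceil\sqrt T\rceil$, and let $T\to\infty$. This gives $\sqrt{F_b^*}\le3\delta\zeta$. □
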